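# Minimax Denoising under Hypergraph and Submodular Total Variation with Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation on a hypergraph, and more generally the Lovász extension of a symmetric submodular function, is a standard regularizer for signals with higher-order structure. However, minimax rates for such signals have been worked out only for particular families of ordinary graphs. We determine the rate for every symmetric submodular function, radius and noise level, up to a factor $O(\log n)$ in each $\ell_p$ norm with $2\le p<\infty$. The rate is given by a combinatorial packing formula. Our main tool on hypergraphs is an exponential kernel, resembling Laplacian smoothing, whose smoothing factors vary from edge to edge. When these factors are chosen by a variational principle, any region where the kernel fails to reduce the noise certifies a lower bound for all estimators. The resulting estimator needs neither the radius nor $p$, and it runs in polynomial time on every weighted hypergraph. In contrast, penalized least squares can lose a factor $\sqrt n$ in squared error on a hypergraph, however it is tuned. For general submodular functions, every estimator with polynomially many oracle calls can lose almost as much.

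## 1 Introduction

Total variation (TV) regularization [26] is a basic method for estimating a signal on the vertices of a graph. In many learning problems, the known relations involve groups of vertices, such as image patches or items that share an attribute. Hein et al. [10] therefore define the TV of a signal on a hypergraph as the weighted sum of its ranges over the hyperedges. Graph TV and hypergraph TV both belong to the family of regularizers that Bach [1] builds from symmetric submodular functions.

The statistical theory is much narrower than these models. Minimax rates have been obtained for paths, grids, bounded-degree trees and some random geometric graphs, and Sadhanala et al. [27] raise the question of general graphs. To our knowledge, there is no minimax theory for hypergraphs or for general symmetric submodular functions. This leaves two questions. How well can a signal with a bounded penalty be estimated? Can it be done efficiently?

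Hypergraphs do not reduce to graphs here. For a single hyperedge on $n$ vertices, unit noise and radius $1/n\le V\le1$, the minimax squared error has order $1+nV^2$. Replacing the hyperedge by a star, with a radius large enough to contain the same signals, raises it to order at least $nV$. We will also see that penalized least squares, which gives the known rates on graphs, can fail badly.

We use the notion of effective dimension from Liang et al. [16], whose filter resembles our hypergraph kernel. They post-process a noisy federated gradient by Laplacian smoothing [23], which replaces the dimension in the noise term by a smaller effective dimension at the price of some bias. Their filter has one smoothing factor on a fixed cycle. We give each hyperedge its own factor and optimize all the factors together. Our contributions are as follows.

- **Balanced smoothers.** For every penalty and every bias budget, we construct a smoother whose remaining variance can be converted, locally, into a minimax lower bound.
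- **Minimax rates.** A packing formula gives the rate for every symmetric submodular function up to a logarithmic factor. One estimator achieves this for all radii and all $\ell_p$ losses with $1<p<\infty$ (Theorem 1).
- **Computation.** The estimator runs in polynomial time on every weighted hypergraph, with no restriction on hyperedge sizes (Theorem 2).
- **Separations.** Penalized least squares is polynomially suboptimal on hypergraphs (Theorem 3). Theorem 2 cannot be extended to submodular functions given by a value oracle (Theorem 4).

**Table 1.** Minimax results for TV classes. The gap is the ratio of the upper and lower bounds on the root mean squared error.

| Structure | Loss | Gap | Polynomial time |
|---|---|---|---|
| Path [7, 18] | $\ell_2$ | constant | yes |
| Bounded-degree trees [24] | $\ell_2$ | constant | yes |
| Grids [12, 27] | $\ell_2$ | constant or logarithmic | yes |
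| Every weighted hypergraph (this paper) | $\ell_p$, $2\le p<\infty$ | $O(\log n)$ | yes |
| Every symmetric submodular function (this paper) | $\ell_p$, $2\le p<\infty$ | $O(\log n)$ | impossible with a value oracle |

## 2 Background and Related Works

*Total Variation on Graphs.* Besides the results in Table 1, Hütter and Rigollet [12] bound the risk of TV denoising on any connected graph through the pseudoinverse of its incidence matrix. Padilla et al. [24] show that the rate of the path is an upper bound on every connected graph. Hu et al. [11] treat scattered data, and Chatterjee and Ghoshal [4] give pointwise representations of the denoiser on graphs. On paths and grids, the specialized bounds have sharper logarithmic factors than ours.

*Submodular Penalties and Convex Constraints.* Work on submodular regularizers has studied level-set recovery [1], spectral clustering [15] and degrees of freedom [20]. Neykov [22] characterizes the minimax $\ell_2$ rate under convex constraints through local metric entropy. That result leaves the entropy to be evaluated and does not give an efficient estimator. Least squares is known to be suboptimal on some convex sets [5]. Our lower bound is a hyperrectangle bound in the sense of Donoho et al. [8]. The new point is that it is nearly tight for all our classes, which need not be orthosymmetric.

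*Techniques.* Minimizing a regularizer subject to linear tests on the residual goes back to Nemirovski [21], and underlies the Dantzig selector [3] and polyhedral estimates [13]. The closest such work is that of del Álamo et al. [6], who use wavelet-type frames for functions of bounded variation on Euclidean domains. We have to construct the tests from the penalty itself. For this we borrow matrix scaling [28], the exponential-shift clustering of Miller et al. [19], and the idea of decomposing into well-connected pieces [14]. The refinement step in Lemma 2 is Razborov's argument on submodular complexity measures [25]. Theorem 4 adapts the hidden-partition construction of Svitkina and Fleischer [29].

## 3 Submodular Denoising with Laplacian Smoothing

Let $n\ge2$. Let $F:2^{[n]}\to\mathbb R$ be symmetric and submodular, that is,
$$F(\emptyset)=0,\qquad F(S)=F(S^c),\qquad F(S\cup T)+F(S\cap T)\le F(S)+F(T).$$
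Then $F\ge0$, and each of $F(S\cup T)$, $F(S\cap T)$ and $F(S\setminus T)$ is at most $F(S)+F(T)$. The Lovász extension
$$f(\theta)=\int_{\mathbb R}F(\{u:\theta_u>s\})\,ds$$
is convex [17], and hence a seminorm. It satisfies $f(t\mathbf 1_S)=|t|F(S)$.

For a hypergraph with weights $c_e>0$, we say that $S$ *cuts* a hyperedge $e$ if $e$ meets both $S$ and $S^c$. Taking $F(S)$ to be the total weight of the hyperedges cut by $S$ gives
$$f(\theta)=\sum_e c_e\operatorname{osc}_e(\theta),\qquad \operatorname{osc}_e(\theta)=\max_{u\in e}\theta_u-\min_{u\in e}\theta_u .$$

We observe $y=\theta+\nu\xi$, where $\xi\sim\mathcal N(0,I_n)$ and $\nu>0$ is known. For $V>0$, define
$$\mathcal R_p(\hat\theta,V)=\sup_{f(\theta)\le V}\big(\mathbb E\|\hat\theta-\theta\|_p^2\big)^{1/2},\qquad \mathcal M_p(V)=\inf_{\hat\theta}\mathcal R_p(\hat\theta,V).$$
We write $\Lambda=1+\log n$. The constants $c,C>0$ are universal, and $C_p$ depends only on $p$.

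### 3.1 Laplacian smoothing as an exponential kernel

The filter used in [16, 23] is $(I+\sigma L)^{-1}$, where $L$ is the Laplacian of a cycle. As the cycle grows, its entries tend to
$$(1+4\sigma)^{-1/2}\exp(-\ell|u-v|),\qquad \cosh\ell=1+\frac1{2\sigma}.$$
Choosing a smoothing factor therefore amounts to choosing an edge length $\ell$.

This form extends to hypergraphs. Give each hyperedge a length $\ell_e\ge0$. Let $d_\ell(u,v)$ be the least total length of a chain of consecutively intersecting hyperedges from $u$ to $v$. We set $d_\ell(u,u)=0$, and $d_\ell(u,v)=\infty$ if there is no chain. We use the kernels
$$P_{uv}=\exp\big(h_u+h_v-d_\ell(u,v)\big),\tag{1}$$
where $h\in\mathbb R^n$ makes every row sum to one.

**Remark 1.** On a tree with positive lengths, (1) is exactly Laplacian smoothing with edge-dependent factors. Indeed, $\exp(-d_\ell)$ is the correlation matrix of a Gaussian Markov field on the tree. The off-diagonal entries of $P^{-1}$ are thus negative on the edges and zero elsewhere. Since $P^{-1}\mathbf 1=\mathbf 1$, the matrix $P^{-1}-I$ is a weighted Laplacian.

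### 3.2 Balanced smoothers

The total variance of $Py$ is $\nu^2\sum_{u,v}P_{uv}^2$, and this sum corresponds to the effective dimension $\tilde d_\sigma$ of [16]. We want a smoother whose rows contribute much to the sum only where estimation is hard for every method.

A *packing* $\mathcal B$ is a nonempty family of disjoint nonempty subsets of $[n]$, called blocks. Put
$$N(\mathcal B)=\sum_{B\in\mathcal B}|B|,\qquad b(\mathcal B)=\max_{B\in\mathcal B}|B|,\qquad \Phi(\mathcal B)=\max_{\mathcal A\subseteq\mathcal B}F\Big(\bigcup_{B\in\mathcal A}B\Big).$$

**Definition 1 (Balanced smoother).** Let $\gamma>0$. A symmetric doubly stochastic matrix $P$ is *$\gamma$-balanced* if it has the following two properties.

- **(B1)** For every $\theta\in\mathbb R^n$, we have $\sum_{u,v}P_{uv}|\theta_u-\theta_v|\le2\gamma f(\theta)$.
- **(B2)** There is a random map $\chi:[n]\to[n]$ with $\Pr(\chi(u)=v)=P_{uv}$ such that, for every nonempty $S$, the packing $\mathcal B_S$ of nonempty sets $S\cap\chi^{-1}(v)$ satisfies
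$$\mathbb E\,\Phi(\mathcal B_S)\le12\Lambda\big(F(S)+|S|/\gamma\big).$$

Property (B1) bounds the bias. Property (B2) says that every set can be split cheaply at the resolution of the smoother.

Let $\mathcal P$ be a finite family of smoothers that contains a $\gamma$-balanced one for every $\gamma\in2^{\mathbb Z}$. Section 4 constructs such a family.

> **Algorithm 1: Submodular Denoising with Laplacian Smoothing (SD-LS)**
>
> 1. Set $\kappa=\big\lceil\sqrt{2\log(4n^8|\mathcal P|)}\,\big\rceil$.
> 2. For each $P\in\mathcal P$ and $u,b\in[n]$, choose a vector $q=q^{P,u,b}$, independently of $y$, with
> $$0\le q_v\le\min\{P_{uv},1/b\},\qquad \sum_vq_v\ge\sum_v\min\{P_{uv},1/b\}-\frac14.\tag{2}$$
> 3. Output a minimizer $\hat\theta$ of $f(x)$ subject to
> $$\|y-x\|_\infty\le\kappa\nu,\qquad |\langle q^{P,u,b},y-x\rangle|\le\kappa\nu/\sqrt b\quad\text{for all }P,u,b.$$

The clipped row $q_v=\min\{P_{uv},1/b\}$ satisfies (2), and the slack allows for numerical error. The feasible set in step 3 is compact and contains $y$.

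## 4 Construction of Balanced Smoothers

We give an efficient construction for hypergraphs and an inefficient one for all symmetric submodular functions.

### 4.1 Smoothers for hypergraphs

**Lemma 1 (Optimized smoothing factors).** For every weighted hypergraph and $\gamma>0$, the function
$$J(h,\ell)=\sum_{u,v}\exp\big(h_u+h_v-d_\ell(u,v)\big)-2\sum_uh_u+\gamma\sum_ec_e\ell_e$$
is convex and attains its minimum over $h\in\mathbb R^n$ and $\ell\ge0$. At any minimizer, the kernel (1) is $\gamma$-balanced.

### 4.2 Smoothers for submodular functions

For a packing $\mathcal B$, let $\bar\Phi(\mathcal B)=\mathbb EF(T)$, where $T$ is a uniformly random union of its blocks. The *averaging matrix* of a partition replaces each coordinate by the mean of its block. This is Laplacian smoothing with infinite factors inside blocks and zero factors between them.

**Lemma 2 (Optimized partitions).** Let $F$ be symmetric and submodular, and let $\gamma>0$. If a partition $\Pi$ of $[n]$ minimizes
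$$\sum_{B\in\Pi}|B|\log|B|+\gamma\bar\Phi(\Pi),\tag{3}$$
then its averaging matrix is $\gamma$-balanced.

**Lemma 3 (Few smoothers suffice).** For every symmetric submodular $F$, one can choose $\mathcal P$ with $|\mathcal P|\le Cn^2\Lambda$. In particular, $\kappa\le C\sqrt\Lambda$.

The three lemmas are proved in Appendix A. From now on, SD-LS uses the family from Lemma 3.

## 5 Minimax Rates with Computational Guarantee

With the convention $V/0=\infty$, define
$$\rho_p(V)=\max_{\mathcal B}\ N(\mathcal B)^{1/p}\,\min\Big\{\frac V{\Phi(\mathcal B)},\ \frac\nu{\sqrt{b(\mathcal B)}}\Big\}.$$

**Theorem 1 (Minimax rate).** For every symmetric submodular $F$, all $V,\nu>0$ and every $1<p<\infty$, the output of SD-LS satisfies
$$\frac17\,\rho_p(V)\ \le\ \mathcal M_p(V)\ \le\ \mathcal R_p(\hat\theta,V)\ \le\ C_p\,\Lambda^{\max\{1,\ 1/2+1/p\}}\,\rho_p(V).$$

**Theorem 2 (Running time).** For a hypergraph with rational weights, and rational $y$ and $\nu$, SD-LS can be implemented in time polynomial in the input length.

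The proofs are in Appendices B and C. The algorithm never evaluates $\rho_p$, and we do not claim that $\rho_p$ can be computed efficiently. For structured hypergraphs, it can often be found by hand.

**Corollary 1 (Sliding windows).** Let the hyperedges be the $n$ arcs of $r$ consecutive vertices of a cycle, where $2\le r\le n/2$, each with weight $1/r$. For $\nu=1$,
$$\rho_2(V)^2\asymp\min\big\{n,\ 1+(nV^2)^{1/3}+r\min(V,V^2)\big\}.$$

The term $(nV^2)^{1/3}$ is the classical rate on a path. The last term is the cost of oscillations that hide inside a window.

**Remark 2.** Some power of $\log n$ is needed in Theorem 1. Take the unweighted star with $\nu=1$ and $V=\sqrt n$. The block containing the center contributes at most $1$ to $\rho_2^2$. If the other blocks cover $N'$ vertices, then $\Phi\ge N'$, so they contribute at most $\min\{V^2/N',N'\}\le\sqrt n$. However, the class contains an $\ell_1$ ball of radius $\sqrt n$ in dimension $n-1$, whose minimax squared error has order $\sqrt{n\log n}$ [2].

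## 6 Limits of Other Estimators

### 6.1 Penalized least squares on hypergraphs

Let $\tilde\theta_\lambda=\arg\min_x\frac12\|y-x\|_2^2+\lambda f(x)$.

**Theorem 3 (Failure for every tuning).** Let $\nu=1$ and $V=n^{-1/2}$. There are a connected weighted hypergraph on $[n]$ with $\mathcal M_2(V)^2\le3$ and a signal with $f(\theta)\le V$ such that, with probability $1-o(1)$,
$$\inf_{\lambda\ge0}\|\tilde\theta_\lambda-\theta\|_2^2\ge c\sqrt n .$$

On this hypergraph, SD-LS has expected squared error $O(\log^2n)$. The infimum covers every data-dependent choice of $\lambda$.

### 6.2 Estimators with a value oracle

**Theorem 4 (Oracle lower bound).** Let $\nu=V=1$ and let $n$ be large. Consider a randomized estimator that sees $y$ and accesses $F$ through at most $n^{(\log n)/4}$ evaluations. There is a symmetric submodular $F$ with $\mathcal M_2(1)^2\le3$ on which this estimator satisfies
$$\mathcal R_2(\hat\theta,1)^2\ge c\sqrt n/\log^2n .$$

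Both theorems are proved in Appendix D.

## 7 Conclusion

Optimizing a smoother ties its remaining variance to a minimax lower bound. This gives the denoising rate for every symmetric submodular penalty up to a logarithmic factor, with a polynomial-time estimator on all hypergraphs. The exact logarithmic factor remains open, as does the extension to non-symmetric submodular functions.

## Appendix A. Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Each finite $d_\ell(u,v)$ is a minimum of linear functions of $\ell$, so $J$ is convex and continuous. Keeping only the diagonal terms of the first sum gives
$$J\ge\sum_u\big(\exp(2h_u)-2h_u\big)+\gamma\sum_ec_e\ell_e .$$
The sublevel sets are therefore compact, and a minimizer $(h,\ell)$ exists. The equation $\partial J/\partial h_u=0$ says that row $u$ of $P$ sums to one. Since $\exp(2h_u)=P_{uu}\le1$, we also have $h\le0$.

*Proof of (B1).* Increase every $\ell_e$ by $\epsilon\operatorname{osc}_e(\theta)$. Every chain from $u$ to $v$ becomes longer by at least $\epsilon|\theta_u-\theta_v|$. By minimality,
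$$0\le\sum_{u,v}P_{uv}\big(\exp(-\epsilon|\theta_u-\theta_v|)-1\big)+\epsilon\gamma f(\theta).$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$.

*A local bound on the lengths.* Fix a nonempty $S$, and define $(h',\ell')$ by three changes:

- set $h'_u=-\log n$ for $u\in S$;
- set $\ell'_e=0$ for $e\subseteq S$;
- set $\ell'_e=\ell_e+2\log n$ for every $e$ cut by $S$.

Let $u,v\notin S$. A chain from $u$ to $v$ either avoids $S$ or contains a hyperedge cut by $S$. Thus $d_{\ell'}(u,v)\ge\min\{d_\ell(u,v),2\log n\}$, and the term of $(u,v)$ in $J$ grows by at most $n^{-2}$. There are at most $2n|S|$ other ordered pairs, and each new term is at most $1/n$. The term $-2\sum_uh_u$ grows by at most $2|S|\log n$. Minimality now gives
$$\gamma\sum_{e\subseteq S}c_e\ell_e\le1+2|S|+2|S|\log n+2\gamma F(S)\log n\le3\Lambda|S|+2\gamma F(S)\log n.\tag{4}$$

*Proof of (B2).* Let $Z_1,\dots,Z_n$ be independent standard exponential variables, and set $\chi(u)=\arg\min_vZ_v/P_{uv}$. Then $\Pr(\chi(u)=v)=P_{uv}$.

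Fix a hyperedge $e$ and a vertex $u\in e$. For every $u'\in e$ and every $v$, the entry $P_{u'v}$ is within a factor $\exp(\ell_e)$ of $\exp(h_{u'}-h_u)P_{uv}$. Hence $\chi\equiv v$ on $e$ whenever
$$\exp(2\ell_e)Z_v/P_{uv}<Z_w/P_{uw}\quad\text{for all }w\ne v.$$
This event has probability
$$\frac{\exp(-2\ell_e)P_{uv}}{\exp(-2\ell_e)P_{uv}+1-P_{uv}}\ge\exp(-2\ell_e)P_{uv}.$$
The events for different $v$ are disjoint. So $\chi$ is nonconstant on $e$ with probability at most $1-\exp(-2\ell_e)\le2\ell_e$.

A union of blocks of $\mathcal B_S$ can cut $e$ only if $S$ cuts $e$, or if $e\subseteq S$ and $\chi$ is nonconstant on $e$. By (4),
$$\mathbb E\,\Phi(\mathcal B_S)\le F(S)+2\sum_{e\subseteq S}c_e\ell_e\le6\Lambda\big(F(S)+|S|/\gamma\big).\qquad\square$$

### A.2 Proof of Lemma 2

We need two facts. First, $T\setminus S=(T\cup S)\setminus S$, so $F(T\setminus S)\le F(T\cup S)+F(S)$. Submodularity then gives
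$$F(T\cap S)+F(T\setminus S)\le F(T)+2F(S).\tag{5}$$
Second, $\Phi(\mathcal B)\le4\bar\Phi(\mathcal B)$. To see this, let $A$ be a fixed union of blocks and $T$ a uniformly random one. Then $T'=T\triangle A$ is also uniform, and $A=(T\setminus T')\cup(T'\setminus T)$. Thus $F(A)\le2F(T)+2F(T')$, and we take expectations.

Below, $T$ and $T''$ are independent uniform unions of blocks of $\Pi$.

*Proof of (B1).* Refine $\Pi$ by splitting each block along a set $S$. A uniform union of the new blocks has the law of $(T\cap S)\cup(T''\setminus S)$. By (5), $\bar\Phi$ grows by at most $2F(S)$.

Splitting a block $B$ into parts of sizes $a,a'\ge1$ lowers the first term of (3) by
$$a\log\frac{|B|}a+a'\log\frac{|B|}{a'}\ge\frac{2aa'}{|B|},$$
because $\log(1/x)\ge1-x$. The right side is the contribution of $B$ to $\sum_{u,v}P_{uv}|\mathbf 1_S(u)-\mathbf 1_S(v)|$. Minimality proves (B1) for $\theta=\mathbf 1_S$. Integration over level sets proves it for all $\theta$.

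*Proof of (B2).* Let $\chi$ send each block to one uniformly chosen element of that block. Then $\mathcal B_S$ consists of the nonempty sets $B\cap S$, and $\bar\Phi(\mathcal B_S)=\mathbb EF(T\cap S)$.

Compare $\Pi$ with the partition $\Pi'$ made of $S$ and the nonempty sets $B\setminus S$. The first term of (3) grows by at most $|S|\log n$. By (5),
$$\bar\Phi(\Pi')\le\mathbb EF(T\setminus S)+F(S)\le\bar\Phi(\Pi)+3F(S)-\bar\Phi(\mathcal B_S).$$
Minimality gives $\bar\Phi(\mathcal B_S)\le3F(S)+|S|\log n/\gamma$. Now use $\Phi\le4\bar\Phi$. $\square$

### A.3 Proof of Lemma 3

For $u\ne v$, let $\mu_{uv}=\min\{F(S):u\in S,\ v\notin S\}$, attained at $S_{uv}$. Call $\gamma\in2^{\mathbb Z}$ *critical* if $n^{-2}\le\gamma\mu_{uv}\le n$ for some pair. There are at most $Cn^2\Lambda$ critical values. For each of them, take the smoother from Lemma 2, or from Lemma 1 if $F$ is a hypergraph cut function.

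For noncritical $\gamma$, write $u\sim v$ if $u=v$ or $\gamma\mu_{uv}>n$. This is an equivalence relation, since $\mu$ is symmetric and $\mu_{uw}\ge\min\{\mu_{uv},\mu_{vw}\}$. The resulting partitions are nested as $\gamma$ varies, so there are at most $n$ of them. We check that the averaging matrix of the classes is $\gamma$-balanced.

For $\theta=\mathbf 1_S$, the left side of (B1) is at most $n$. It vanishes unless $S$ splits a class, in which case $\gamma F(S)>n$. Integration over level sets gives (B1).

For (B2), use the map $\chi$ from Section A.2. A nonempty proper union $T$ of classes equals $\bigcup_{u\in T}\bigcap_{v\notin T}S_{uv}$. Every pair in this expression has $\gamma\mu_{uv}<n^{-2}$, so $F(T)\le1/\gamma$. Hence $\Phi(\mathcal B_S)\le F(S)+1/\gamma$. $\square$

## Appendix B. Proof of Theorem 1

By scaling, assume $\nu=1$. Write $\rho=\rho_p(V)$.

### B.1 Lower bound

Fix a packing $\mathcal B$, and let $t=\min\{V/\Phi(\mathcal B),\,b(\mathcal B)^{-1/2}\}$. Draw $\theta=t\mathbf 1_T$, where $T$ is a uniform union of blocks. Then $f(\theta)\le V$.

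Even when the status of every other block is known, deciding whether $B\subseteq T$ means testing two Gaussians at distance $t\sqrt{|B|}\le1$. Any such test errs with probability at least $\Pr(\mathcal N(0,1)>1/2)>0.3$. So, for any estimator, every covered vertex $u$ satisfies $|\hat\theta_u-\theta_u|\ge t/2$ with probability at least $0.3$.

Let $Y\in[0,1]$ be the fraction of covered vertices where this happens. Then
$$\|\hat\theta-\theta\|_p\ge\frac t2\big(N(\mathcal B)Y\big)^{1/p}\ge\frac t2N(\mathcal B)^{1/p}\,Y.$$
Taking expectations and maximizing over $\mathcal B$ gives $\mathcal M_p(V)\ge0.15\rho\ge\rho/7$.

### B.2 Rows that do not spread out

For an integer $b\ge1$, call a vertex $u$ *$b$-narrow* for $P$ if $b\ge n$ or $\sum_v\min\{P_{uv},1/b\}\le3/4$. In the second case, row $u$ contributes at least $1/(4b)$ to the effective dimension. The next lemma turns such rows into a packing.

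**Lemma 4.** Let $P$ be $\gamma$-balanced. If $S$ contains $k\ge1$ vertices that are $b$-narrow, then
$$k^{1/p}\le C\rho\,\max\Big\{\frac{\Lambda\,(F(S)+|S|/\gamma)}V,\ \sqrt b\Big\}.$$

*Proof.* The columns of $P$ sum to one, so $\mathbb E|\chi^{-1}(v)|=1$. By Markov's inequality,
$$\Pr\big(\chi(u)=v,\ |\chi^{-1}(v)|>b\big)\le\min\{P_{uv},1/b\}.$$
Summing over $v$ shows that a $b$-narrow vertex lies in a fiber of size at most $b$ with probability at least $1/4$. If $b\ge n$, this holds trivially.

It follows that, with probability at least $1/8$, at least $k/8$ of the $k$ vertices lie in such fibers. By (B2) and Markov's inequality, $\Phi(\mathcal B_S)\le192\Lambda(F(S)+|S|/\gamma)$ with probability at least $15/16$. Take an outcome with both properties, and keep the blocks of $\mathcal B_S$ of size at most $b$. This packing shows that
$$\rho\ge(k/8)^{1/p}\min\Big\{\frac V{192\Lambda(F(S)+|S|/\gamma)},\ \frac1{\sqrt b}\Big\}.\qquad\square$$

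### B.3 Vectors that pass all the tests

**Lemma 5.** Suppose that $f(\Delta)\le2V$, that $\|\Delta\|_\infty\le2\kappa$, and that $|\langle q^{P,u,b},\Delta\rangle|\le2\kappa/\sqrt b$ for all $P,u,b$. Then
$$\|\Delta\|_p\le C_p\,\rho\,\big(\Lambda+\kappa\Lambda^{1/p}\big).$$

*Proof.* Assume $\Delta\ne0$. We will choose $\eta\in(0,1)$ and a power of two $K\ge8$, both depending only on $p$. Let
$$\mathcal T=\big\{t\in2^{\mathbb Z}:\ \|\Delta\|_\infty/(32n)\le t<\|\Delta\|_\infty\big\},\qquad m_t=\#\{u:|\Delta_u|>t\}.$$
Then $|\mathcal T|\le C\Lambda$. Put
$$a_t=\frac V\Lambda+\int_{t<|s|<Kt}F(\{\Delta>s\})\,ds .$$
Each $s$ belongs to at most $\log_2K$ of these ranges, so $\sum_{t\in\mathcal T}a_t\le C_pV$.

*Step 1: decomposition at one level.* Fix $t\in\mathcal T$. Let $\operatorname{clip}_a$ truncate each coordinate to $[-a,a]$, and write $\Delta=\Delta^{\rm lo}+\Delta^{\rm mid}+\Delta^{\rm hi}$ with
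$$\Delta^{\rm lo}=\operatorname{clip}_t\Delta,\qquad \Delta^{\rm hi}=\Delta-\operatorname{clip}_{Kt}\Delta .$$
The integral in $a_t$ equals $f(\Delta^{\rm mid})$. Choose $\gamma\in2^{\mathbb Z}$ with
$$\frac{\eta tm_t}{4a_t}<\gamma\le\frac{\eta tm_t}{2a_t},$$
and let $P\in\mathcal P$ be $\gamma$-balanced. Call $u$ *good* if
$$\sum_vP_{uv}|\Delta^{\rm mid}_u-\Delta^{\rm mid}_v|\le t\qquad\text{and}\qquad\sum_vP_{uv}|\Delta^{\rm hi}_v|\le t .$$
By (B1), the first condition fails for at most $2\gamma a_t/t\le\eta m_t$ vertices. Since the columns of $P$ sum to one, the second fails for at most $\|\Delta^{\rm hi}\|_1/t$ vertices.

*Step 2: good vertices with large error are narrow.* Set $b=\lceil4\kappa^2/t^2\rceil$. Since $t<2\kappa$, we have $b\le8\kappa^2/t^2$. Let $u$ be good with $|\Delta_u|>8t$, so that $|\Delta_u^{\rm mid}|\ge7t$.

If $b\ge n$, then $u$ is $b$-narrow by definition. Otherwise, let $q=q^{P,u,b}$ and $z=\sum_vq_v$. Using $0\le q_v\le P_{uv}$ on the middle, low and high parts in turn,
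$$t\ge\frac{2\kappa}{\sqrt b}\ge|\langle q,\Delta\rangle|\ge(7zt-t)-zt-t .$$
Hence $z\le1/2$, and (2) shows that $u$ is $b$-narrow.

*Step 3: counting these vertices.* For $s\in(t,2t)$, the set $S=\{\Delta>s\}\cup\{\Delta\le-s\}$ contains every $u$ with $|\Delta_u|>8t$, and $|S|\le m_t$. Also,
$$F(S)\le F(\{\Delta>s\})+F(\{\Delta>-s\}).$$
Averaging over $s$ gives a choice with $F(S)\le a_t/t$. For this choice, $F(S)+|S|/\gamma\le5a_t/(\eta t)$. Lemma 4 and Steps 1 and 2 yield
$$t^pm_{8t}\le\eta\,t^pm_t+t^{p-1}\!\!\sum_{u:|\Delta_u|>Kt}\!\!|\Delta_u|+(C\rho)^p\max\Big\{\frac{\Lambda a_t}{\eta V},\ \kappa\Big\}^p.\tag{6}$$

*Step 4: summing over levels.* Coordinates smaller than $\|\Delta\|_\infty/(2n)$ in absolute value account for at most half of $\|\Delta\|_p^p$. Every other coordinate satisfies $8t<|\Delta_u|\le16t$ for some $t\in\mathcal T$. The left sides of (6) therefore sum to at least $\frac1216^{-p}\|\Delta\|_p^p$.

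By geometric summation, the first two terms on the right sum to at most
$$\Big(2\eta+\frac{K^{1-p}}{1-2^{1-p}}\Big)\|\Delta\|_p^p .$$
Since $p>1$, we can choose $\eta$ and $K$ so that this coefficient is at most $\frac1416^{-p}$. Finally, $\sum_ta_t^p\le(\sum_ta_t)^p\le(C_pV)^p$, so the last terms sum to at most $C_p\rho^p(\Lambda^p+\Lambda\kappa^p)$. Rearranging proves the lemma. $\square$

### B.4 Upper bound

By (2), $\|q^{P,u,b}\|_2^2\le1/b$. Algorithm 1 has at most $2n^2|\mathcal P|$ two-sided constraints, and the true $\theta$ violates each with probability at most $2\exp(-\kappa^2/2)$. Thus $\theta$ is feasible with probability at least $1-n^{-6}$.

On that event, $f(\hat\theta)\le f(\theta)\le V$, and $\Delta=\hat\theta-\theta$ satisfies the assumptions of Lemma 5.

We always have $\|\Delta\|_p\le n\kappa+\|\xi\|_1$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $C\kappa^2/n$ to $\mathbb E\|\Delta\|_p^2$. The packing $\{[n]\}$ shows that $\rho^2\ge1/n$, so this contribution is at most $C\kappa^2\rho^2$. The theorem follows from $\kappa\le C\sqrt\Lambda$. $\square$

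## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

The values $\mu_{uv}$ are minimum cuts, which can be computed in polynomial time [9]. They determine the critical values of $\gamma$, which have polynomial bit length, and all the noncritical partitions.

Fix a critical $\gamma$. Evaluating $J$ at $h_u=-\frac12\log n$ and $\ell=0$ gives $\min J\le n\Lambda$. Since $h\le0$ at a minimizer, every minimizer lies in the box
$$-n\Lambda\le h_u\le0,\qquad 0\le\ell_e\le n\Lambda/(\gamma c_e).$$
On this box, $J$ is convex and has a Lipschitz constant of polynomial bit length. It can be evaluated to any precision using shortest paths. The ellipsoid method [9] therefore finds, in polynomial time, a point $(h',\ell')$ of the box with value at most $\min J+(32n)^{-2}$.

Let $P'$ be its kernel, and let $P$ be the kernel of an exact minimizer. The exponents in (1) are convex in $(h,\ell)$. At the midpoint of the two parameter vectors, each kernel entry is thus at most $\sqrt{P_{uv}P'_{uv}}$. The value of $J$ there is at least $\min J$, which gives
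$$\sum_{u,v}\Big(\sqrt{P_{uv}}-\sqrt{P'_{uv}}\Big)^2\le J(h',\ell')-\min J\le(32n)^{-2}.$$
All entries are at most one, so $|P_{uv}-P'_{uv}|\le1/(16n)$. Subtract $1/(16n)$ from $P'_{uv}$, round down by at most $1/(8n)$, and take the positive part. The resulting rational matrix $\tilde P$ satisfies $P_{uv}-1/(4n)\le\tilde P_{uv}\le P_{uv}$. Hence $q_v=\min\{\tilde P_{uv},1/b\}$ satisfies (2).

With two extra variables per hyperedge for its maximum and minimum, step 3 is a linear program of polynomial size. $\square$

### C.2 Proof of Corollary 1

Abbreviate $N(\mathcal B),b(\mathcal B),\Phi(\mathcal B)$ to $N,b,\Phi$. Every packing contributes at most $n$ to $\rho_2^2$. Packings with $N<2b$ contribute at most $2$, and $\{[n]\}$ contributes $1$.

Suppose $N\ge2b$. Every block is a proper subset, so $\Phi\ge(r-1)/r\ge1/2$. Split each block into maximal arcs. For an arc of length $j$, the block cuts the windows starting at the last $\min\{j,r-1\}\ge jr/(2\max\{b,r\})$ vertices of the arc. A uniform union of blocks cuts each of these windows with probability at least $1/2$. Therefore
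$$\Phi\ge c\big(1+N/\max\{b,r\}\big),$$
and consecutive arcs of length $b$ attain this order.

If $b\le r$, the contribution is at most $Cr\min\{V,V^2\}$. This order, capped at $n$, is attained by $N\asymp\min\{n,r\max(1,V)\}$ consecutive singletons.

If $b>r$, put $k=N/b$. The contribution is at most $C\min\{nV^2/k^2,k\}\le C(nV^2)^{1/3}$. When $nV^2\ge1$, this order, capped at $n$, is attained by splitting the cycle into $k\asymp\min\{n,(nV^2)^{1/3}\}$ nearly equal arcs. $\square$

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Take the hyperedge $[n-1]$ with weight $1$ and the edge $\{1,n\}$ with weight $w=n^{-3/4}$. The estimator that averages the first $n-1$ observations and keeps the last one has expected squared error at most $2+nV^2=3$.

Let $\theta=n^{1/4}\mathbf 1_{\{n\}}$, so that $f(\theta)=V$. With probability $1-o(1)$, we have $\|\xi\|_1\ge n/2$ and $|\xi_n|\le n^{1/4}/32$. Work on this event and fix any $\lambda\ge0$.

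The optimality condition gives $\Delta:=\tilde\theta_\lambda-\theta=\xi-\lambda g$ for some $g\in\partial f(\tilde\theta_\lambda)$. Every such subgradient has $\|g\|_1\le2+2w\le4$. There are three cases.

- If $\lambda\le n/16$, then $\|\Delta\|_1\ge n/4$, and so $\|\Delta\|_2\ge\sqrt n/4$.
- If $\tilde\theta_{\lambda,n}\le\tilde\theta_{\lambda,1}$, then $\Delta_1-\Delta_n\ge n^{1/4}$.
- Otherwise, $g_n=w$ and $|\Delta_n|\ge nw/16-|\xi_n|\ge n^{1/4}/32$.

In each case, $\|\Delta\|_2^2\ge\sqrt n/1024$. $\square$

### D.2 Proof of Theorem 4

Let $k=2\lceil\sqrt n\rceil$, $s=\sqrt k\log n$, $\beta=k/2+s$ and $t=1/(2s)$. For large $n$, we have $\beta\le k$. Define
$$r_0(S)=\min\{k,|S|\},\qquad r_R(S)=\min\big\{k,\ \min(|S\cap R|,\beta)+\min(|S\setminus R|,\beta)\big\}.$$
Both are truncations of monotone submodular functions, and hence monotone submodular. Set $F_R(S)=r_R(S)+r_R(S^c)-k$, and define $F_0$ from $r_0$ in the same way.

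Call $R$ *admissible* if $k\le|R|\le n-k$. For admissible $R$, the function $F_R$ is symmetric and submodular, with $F_R(\emptyset)=0$ and $F_R(R)=2s$. The signal $t\mathbf 1_R$ therefore has penalty $1$.

*The minimax risk is small.* Let $R$ be admissible, and let $Q$ be the averaging matrix of $\{R,R^c\}$. Replacing $\beta$ by $k/2$ can only decrease $r_R$. Since $k/2\ge\sqrt n$, this gives
$$F_R(S)\ge\sum_{B\in\{R,R^c\}}\min\{|B\cap S|,\,|B\setminus S|,\,k/2\}\ge\sum_{B\in\{R,R^c\}}\sqrt{\min\{|B\cap S|,|B\setminus S|\}}\ge\|(I-Q)\mathbf 1_S\|_2 .$$
Integration over level sets shows that $\|(I-Q)\theta\|_2$ is at most the penalty of $\theta$. So $Qy$ has expected squared error at most $1+2=3$.

*The queries do not reveal $R$.* Draw $R$ uniformly among all subsets, and let $\theta=t\mathbf 1_R$. With probability $1-o(1)$, the set $R$ is admissible and $\|y\|_\infty\le3\sqrt{\log n}$.

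Condition on a vector $y$ that satisfies this bound, and on the estimator's random bits. The events $\{u\in R\}$ are then independent, with log-odds $ty_u-t^2/2$. Their probabilities lie within $t\sqrt{\log n}$ of $1/2$.

Run the estimator with answers from $F_0$. Under the conditioning, its queries and its output are fixed. Let $S$ be a query or the complement of a query, and fix $S_0\subseteq S$ of size $r_0(S)$. If $|S_0\cap R|\le\beta$ and $|S_0\setminus R|\le\beta$, then
$$r_0(S)\ge r_R(S)\ge r_R(S_0)=r_0(S).$$
Each of these two counts has conditional mean at most $k/2+kt\sqrt{\log n}\le k/2+s/2$. By Hoeffding's inequality, it exceeds $\beta$ with probability at most $\exp(-s^2/(2k))=n^{-(\log n)/2}$. A union bound over the queries shows that the runs with $F_0$ and $F_R$ coincide with probability $1-o(1)$.

*The error is large.* Consider the fixed output $\hat\theta$ of the run with $F_0$. The events $|\hat\theta_u-\theta_u|\ge t/2$ are conditionally independent, and each has probability at least $1/3$. With probability $1-o(1)$, at least $n/4$ of them occur, and then
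$$\|\hat\theta-\theta\|_2^2\ge\frac{nt^2}{16}=\frac n{64k\log^2n}.$$
Averaging over $R$ gives an admissible $R$ for which the run with $F_R$ has at least this error with probability at least $1/2$. Since $k\le4\sqrt n$, the theorem follows. $\square$
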